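# The Layer-Peeled Model Is NP-Hard One Dimension Below the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Layer-Peeled Model of Fang, He, Long, and Su replaces a deep classifier by a program that sees nothing of the data except the sizes of its $K$ classes. When the feature dimension $p$ is at least $K-1$, the model is equivalent to a convex program. We show that this tractability cannot be extended by a single dimension unless P = NP. With the cross-entropy loss and any fixed norm budget, computing the optimal value is NP-hard at $p=K-2$, and at every $p$ between $K^\delta$ and $K-2$. When $p$ is any fixed fraction of $K$, the problem stays NP-hard for datasets of polynomial size and at inverse-polynomial accuracy. The proof identifies the global minimizers on a family of datasets just short of Minority Collapse. There the minority classifiers split into nearly orthogonal, nearly regular simplices, and the optimal split is the one that shares the training examples most evenly.

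**Significance.** Training a neural network is known to be hard when the data are chosen adversarially. We find that hardness survives the removal of the inputs, the nonlinearities, and the depth. Class imbalance, the softmax, and one missing feature dimension are enough.

## 1. Introduction

Well-trained deep classifiers on balanced data display neural collapse: their last-layer features and classifiers approach the vertices of a regular simplex [1]. To explain this, Fang, He, Long, and Su [2] treated the features as free variables (see also [3]) and proposed the *Layer-Peeled Model*

$$
\begin{aligned}
\mathrm{OPT}=\min_{W,H}\ &\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\mathcal L(Wh_{k,i},k)\\
\text{s.t. }\ &\frac1K\sum_{k=1}^K\|w_k\|^2\le E_W,\qquad \frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}\|h_{k,i}\|^2\le E_H .
\end{aligned}\tag{1}
$$

Here $W=[w_1,\dots,w_K]^\top\in\mathbb R^{K\times p}$, class $k$ has $n_k\ge1$ examples, $N=\sum_kn_k$, and $\mathcal L(z,k)=\log\sum_je^{z_j}-z_k$. After rescaling $W$ and $H$ we may assume $E_W=E_H=\rho$. We call $\rho$ the budget and take it to be rational.

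The appeal of (1) is that it can be solved. Lemma 1 of [2] gives an exact convex reformulation for $p\ge2K$, and the appendix of [2] gives another for $p\ge K$. The first of these led to the discovery of Minority Collapse, in which the classifiers of rare classes merge. Language models and face recognition systems, however, have fewer features than classes. We ask how far the condition on $p$ can be relaxed, by any efficient method.

### 1.1 Two Findings

**Geometry.** Consider $b$ minority classes of nearly equal size, with the imbalance just short of Minority Collapse. Their classifiers would like to form a small simplex, which takes $b-1$ dimensions. Suppose only $b-r$ dimensions are left for them, where $r\ge2$ is a proper divisor of $b$.

> **Finding 1.** On a family of such datasets, every global minimizer arranges the centered minority classifiers, up to a small error, into $r$ orthogonal regular simplices of equal size. Among all such groupings it selects one that best equalizes the numbers of training examples.

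Section 3 gives the formal statement.

**Complexity.** Equalizing sums is a classical hard problem, and this leads to our main result.

> **Finding 2.** The Layer-Peeled Model is solvable in polynomial time for $p\ge K-1$, but is NP-hard for $K^\delta\le p\le K-2$, for every fixed $\delta>0$.

This holds at every fixed budget. It also holds at budgets of order $\log K$, which for $p\ge K/2$ can drive the training loss to zero. Section 4 states the result, together with a strong form and a version for weight decay.

### 1.2 Related Work

For wide features the picture is well developed. Du, He, and Su [4, Lemma 1] proved that the convex formulation is exact for $p\ge K-1$, so the positive half of Finding 2 is not ours. With weight decay and $p>K$, all local minima are global [5, 6]. The imbalanced minimizers are studied in [6, 7], and Hong and Ling [6] found the threshold for Minority Collapse under weight decay. Our use of symmetry to put a convex minimizer in block form follows [4, 6].

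For narrow features, the squared loss still admits explicit minimizers [8]. The cross-entropy loss has been studied mainly for balanced classes and unit vectors [9, 10]. Orthogonal simplices are not new in this context. Alcala et al. [10] showed that, among the codes optimal at zero temperature, high temperatures favor orthogonal simplices of nearly equal size. Dragnev and Musin [11] showed that two orthogonal simplices minimize the logarithmic energy of $p+2$ points on the sphere in $\mathbb R^p$. Similar splittings were observed in [12]. What we add is the rule by which class sizes select among the exponentially many splittings, and its computational consequences.

The classical hardness results for network training [13] and weighted low-rank approximation [14] encode an instance in the input points or in a matrix of entries and weights. Program (1) offers neither. To our knowledge, no hardness result was known for it.

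## 2. Derivation

Call a matrix *centered* if each of its columns sums to zero. Write $\ell_k(Z)=\mathcal L(Ze_k,k)$ and $t=K\rho$. Let $\|\cdot\|$ and $\|\cdot\|_*$ be the Frobenius and nuclear norms. As in [2, 4],

$$
\mathrm{OPT}=\min\Big\{\sum_k\frac{n_k}N\ell_k(Z):\ Z\text{ centered},\ \|Z\|_*\le t,\ \operatorname{rank}Z\le p\Big\}.\tag{2}
$$

Indeed, if $\bar H$ is the matrix of class means, then centering $W\bar H$ gives a feasible $Z$, and by Jensen's inequality its objective is no larger. Conversely, the singular value decomposition of a feasible $Z$ gives a feasible $(W,H)$ with the same objective. A centered matrix has rank at most $K-1$, so (2) is convex for $p\ge K-1$.

The rest of this section is an informal guide to the proofs. Just short of Minority Collapse, the logits that separate the $b$ minority classes have a small scale $c$. The cheapest way to lose $r-1$ dimensions is to take them from these logits, which become $c(I-Q)$ for some $Q$ in

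$$
\mathcal P=\{Q\in\mathbb R^{b\times b}:\ Q=Q^\top=Q^2,\ \operatorname{rank}Q=r,\ Q\mathbf 1=\mathbf 1\}.
$$

All choices of $Q$ have the same loss at orders $c$ and $c^2$. At order $c^3$, the loss involves the sum of the cubed entries of $I-Q$. Write $b=rm$, let $Q_k$ be the $k$-th column of $Q$, and set $\chi_k=Q_{kk}-1/m$. The relations $\langle Q_j,Q_k\rangle=Q_{jk}$ give the exact identity

$$
\begin{aligned}
\sum_{j,k}(I-Q)_{jk}^3&=b-3r+\frac{2b}{m^2}+\Phi(Q),\\
\Phi(Q)&:=2\|\chi\|^2+\frac12\sum_{j,k}Q_{jk}^2\|Q_j-Q_k\|^2 .
\end{aligned}\tag{3}
$$

Thus $\Phi$ vanishes exactly when the columns of $Q$ have equal lengths and any two are equal or orthogonal. Such a $Q$ encodes a partition into $r$ groups of size $m$.

Now let the class sizes differ slightly. Larger classes benefit from longer classifiers, but to first order, length can be traded only within a group. The gain is proportional to the within-group variance of the class sizes. That variance is largest when the group totals are equal.

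## 3. Layer-Peeled Model for Partitioning Numbers

Divide the $K$ classes into three sets:

- $A$, with $a\ge2$ majority classes;
- $B$, with $b=rm$ minority classes, where $r,m\ge2$;
- $D$, with $d\ge0$ classes of one example each.

Take $p=a+b-r$, so that $K-p=d+r$. The majority classes absorb the budget, and the set $D$ allows $p$ to be much smaller than $K$.

An *equipartition* $\pi$ is a partition of $B$ into $r$ groups of size $m$. Let $Q_\pi\in\mathcal P$ have entry $1/m$ when both indices lie in the same group, and $0$ otherwise. Then $I-Q_\pi$ is the Gram matrix of $r$ mutually orthogonal regular simplices.

Fix an integer vector $\xi\in\mathbb Z^B$ with zero sum, and define

$$
\operatorname{disc}(\pi)=\sum_{S\in\pi}\Big(\sum_{k\in S}\xi_k\Big)^2,\qquad \operatorname{disc}^\star=\min_\pi\operatorname{disc}(\pi).
$$

Assume $t=K\rho\ge1$. Let $g$ be the smallest nonzero number among $a,b,d$, and put

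$$
\Lambda=Ke^{t/g}(1+\|\xi\|_\infty).
$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\le\Lambda^{-C_0}$ be a power of $1/2$. In time polynomial in $K$, $\log(1/\varepsilon)$, and the bit length of $\rho$, one can compute rationals $R>1$, $v_0$, and $v_1\ge\varepsilon^{12}$ such that the class sizes*

$$
n_k=\begin{cases}R\,\varepsilon^{-13},&k\in A,\\ \varepsilon^{-13}+\xi_k\,\varepsilon^{-6},&k\in B,\\ 1,&k\in D\end{cases}\tag{4}
$$

*are positive integers with $N\le\varepsilon^{-14}$, and the following hold.*

*(a) $\ |\mathrm{OPT}-v_0-v_1\operatorname{disc}^\star|\le\sqrt\varepsilon\,v_1$.*

*(b) At any global minimizer of (1), let $\Gamma$ be the Gram matrix of the classifiers $w_k$, $k\in B$, centered at their mean. Then there is an equipartition $\pi$ with $\operatorname{disc}(\pi)=\operatorname{disc}^\star$ and*

$$
\|\varepsilon^{-3}\Gamma-(I-Q_\pi)\|\le\sqrt\varepsilon .
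$$

By (4), minimizing $\operatorname{disc}(\pi)$ is the same as minimizing the variance of the group totals $\sum_{k\in S}n_k$. Part (b) is therefore Finding 1. No symmetry, self-duality, or equality of norms is imposed on the minimizer.

## 4. Where Does Tractability End?

### 4.1 A Sharp Threshold

Fix polynomial-time computable functions $p=p(K)$ and $\rho=\rho(K)$, with $1/K\le\rho\le O(\log K)$ for large $K$. Every constant budget qualifies. By *solving* (1) we mean computing $\mathrm{OPT}$ within $\tau$, given $n_1,\dots,n_K$ and a rational tolerance $\tau>0$ in binary. For $p\ge K-1$, the ellipsoid method [16] applied to (2) does this in polynomial time.

**Theorem 2.**

*(a) If $K^\delta\le p\le K-2$ for some $\delta>0$ and all large $K$, then solving (1) is NP-hard.*

*(b) If $p=\lfloor\theta K\rfloor$ for a fixed rational $\theta\in(0,1)$, then solving (1) is NP-hard even when $N$ and $1/\tau$ are bounded by a fixed polynomial in $K$.*

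Unless P = NP, Lemma 1 of [2] thus has no efficiently solvable analogue at $p=K-2$, convex or otherwise. Part (b) rules out algorithms polynomial in $N$ and $1/\tau$ already at $p=\lfloor0.99K\rfloor$.

**Remark.** Hardness is compatible with the terminal phase of training. If $p\ge K/2$, we may take the $w_k=h_{k,i}$ to be distinct vectors among $\pm\sqrt\rho\,e_j$. This shows that $\mathrm{OPT}\le Ke^{-\rho}$. With $\rho=\lceil10\log K\rceil$, the hard instances in this range have optimal loss at most $K^{-9}$.

### 4.2 Extension to Weight Decay

Much of the later literature replaces the constraints in (1) by a penalty:

$$
\min_{W,H}\ \frac1N\sum_{k,i}\mathcal L(Wh_{k,i},k)+\frac\nu2\big(\|W\|^2+\|H\|^2\big).\tag{5}
$$

This program also has a convex reformulation for $p\ge K-1$, and its threshold is the same.

**Theorem 3.** *With the rational number $\nu>0$ as part of the input, solving (5) is NP-hard for $p=K-2$. For $p=2K/3$, it is NP-hard even when $N$ and $1/\tau$ are polynomially bounded in $K$.*

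## 5. Discussion

The dimension $K-1$ is the least in which a regular simplex fits. It is also the point below which the Layer-Peeled Model becomes intractable in the worst case. The obstruction comes from the third derivative of the cross-entropy loss, a term that the squared loss lacks.

Our lower bounds concern fine accuracy and carefully chosen class sizes, and they do not exclude efficient approximation to a constant error. At $p=K-2$, the reduction uses exponentially large class sizes, and we do not know whether this is necessary. The complexity for constant $p$ remains open, as does the complexity for exactly balanced data. It would also be interesting to test whether real networks with a narrow last layer tend to group classes by total frequency.

## Appendix

### A. Notation and Three Lemmas

We write $\tilde O(x)$ for a quantity of absolute value or norm at most $\Lambda^Cx$, and $\tilde\Omega(x)$ for one that is at least $\Lambda^{-C}x$. Each $C$ is an absolute constant, and $C_0$ is chosen last. Hence $\tilde O(\varepsilon)$ is smaller than $\sqrt\varepsilon$ and than every $\tilde\Omega(1)$ quantity below. Note that $K$, $t$, and $\|\xi\|$ are $\tilde O(1)$.

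Logit matrices now have $K$ rows and have columns indexed by $L=A\cup B$ only. For a set $S$ of classes, $P_S$ is the orthogonal projection onto the vectors supported on $S$ with zero sum. Vectors and matrices are padded with zeros as needed. Define

$$
f_R=R\sum_{k\in A}\ell_k+\sum_{k\in B}\ell_k,\qquad f_{R,\xi}=f_R+\varepsilon^7\sum_{k\in B}\xi_k\ell_k .
$$

The Hessian of $\mathcal L(\cdot,k)$ at $z$, in direction $x$, is the variance of the entries of $x$ under $\operatorname{softmax}(z)$. For centered $x$, it is at least $\|x\|^2$ times the smallest softmax probability. If $R=\tilde O(1)$, the first three derivatives of $f_R$ are $\tilde O(1)$ everywhere.

The first lemma locates a point just short of Minority Collapse.

**Lemma 1.** *Let $t'=t+(r-1)\varepsilon^3$. In polynomial time one can compute $R\in\varepsilon^{13}\mathbb Z$ with $1<R=\tilde O(1)$ such that the minimizer of $f_R$ over centered $Z$ with $\|Z\|_*\le t'$ has the form $Z^\circ=Z_0+cP_B$, where:*

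*(i) $\varepsilon^3\le c\le\varepsilon^3+\varepsilon^{12}$.*

*(ii) $Z_0$ is centered and has rank $a$, with $P_BZ_0=0$ and $Z_0P_B=0$. Its nonzero singular values and all its softmax probabilities are $\tilde\Omega(1)$.*

*(iii) $\|Z^\circ\|_*=t'$. With $G=-\nabla f_R(Z^\circ)$ and $\lambda=\|G\|_{\rm op}$, we have $\frac12\le\lambda\le1$, $\langle G,Z^\circ\rangle=\lambda t'$, and $GP_B=\lambda P_B$.*

*The matrix $Z^\circ$ can be computed to any polynomial number of bits in polynomial time.*

For $Q\in\mathcal P$, put $Z_Q=Z_0+c(I-Q)$, with the second term placed in the $B\times B$ block. By (ii), the softmax probabilities of $Z_0$ in that block all equal one number $s=\tilde\Omega(1)$. Let

$$
\mathcal B(Z)=f_R(Z)-f_R(Z^\circ)-\langle\nabla f_R(Z^\circ),Z-Z^\circ\rangle .
$$

The second lemma shows that only the matrices $Z_Q$ compete.

**Lemma 2.** *Suppose $1\le R=\tilde O(1)$ and $Z^\circ=Z_0+cP_B$ satisfies (i) and (ii); here $a=0$ is allowed. Let $\mathcal E$ be $\tilde O(c^2)$-Lipschitz, and put $\mathcal G=\mathcal B+\mathcal E$. Let $Z$ be centered, of rank at most $a+b-r$, with $\mathcal G(Z)\le\mathcal G(Z_{Q'})+\tilde O(c^2)$ for some $Q'\in\mathcal P$. Then there is $Q\in\mathcal P$ with*

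$$
\mathcal G(Z)\ge\mathcal G(Z_Q)+\tilde\Omega(1)\|Z-Z_Q\|^2-\tilde O(c^4).
$$

The third lemma solves the remaining problem over $\mathcal P$. With $\Phi$ and $\chi$ as in (3), put

$$
\Psi_\eta(Q)=\Phi(Q)+\eta\langle\xi,\chi\rangle,\qquad \kappa=9+\frac3{r-1},\qquad V(\pi)=\frac{\operatorname{disc}(\pi)/m-\|\xi\|^2}{\kappa}.
$$

**Lemma 3.** *If $0<\eta=\tilde O(\varepsilon)$, then*

$$
\min_{\mathcal P}\Psi_\eta=\eta^2\min_\pi V(\pi)+\tilde O(\eta^3).
$$

*Moreover, any $Q$ with $\Psi_\eta(Q)\le\min_{\mathcal P}\Psi_\eta+\tilde O(\eta^3)$ lies within $\tilde O(\eta)$ of some $Q_\pi$ with $\operatorname{disc}(\pi)=\operatorname{disc}^\star$.*

### B. Proofs of the Theorems

**Proof of Theorem 1.** Take $R$ from Lemma 1 and let $M=\varepsilon^{-13}$. The sizes (4) are positive integers, and $N=\tilde O(M)\le\varepsilon^{-14}$. Write $F^\star=(N/M)\,\mathrm{OPT}$.

*The loss at $Z_Q$.* Let $\bar Q=I-Q$. The columns of $Z_Q$ indexed by $A$ are those of $Z_0$. For $k\in B$, we use $\sum_j\bar Q_{jk}=0$ and $\sum_j\bar Q_{jk}^2=\bar Q_{kk}$ to get

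$$
\begin{aligned}
\ell_k(Z_Q)&=-\log s-c\bar Q_{kk}+\log\Big(1+s\sum_{j\in B}\big(e^{c\bar Q_{jk}}-1\big)\Big)\\
&=-\log s-\Big(c-\frac{sc^2}2\Big)\bar Q_{kk}+\frac{sc^3}6\sum_j\bar Q_{jk}^3+\tilde O(c^4).
\end{aligned}
$$

Sum over $k$ with weights $1+\varepsilon^7\xi_k$. Using (3), $\operatorname{tr}\bar Q=b-r$, $\sum_k\xi_k=0$, and $\varepsilon^7\le c^2$, we obtain

$$
f_{R,\xi}(Z_Q)=F_0+\frac{sc^3}6\Psi_\eta(Q)+\tilde O(c^4),\qquad \eta=\frac{6\varepsilon^7}{sc^2},\tag{6}
$$

where

$$
F_0=f_R(Z_0)-(b-r)\Big(c-\frac{sc^2}2\Big)+\frac{sc^3}6\Big(b-3r+\frac{2b}{m^2}\Big).
$$

Here $\varepsilon\le\eta=\tilde O(\varepsilon)$, so $c=\tilde O(\eta^3)$.

*Upper bound.* Each $Z_Q$ is centered, has rank $p$, and has nuclear norm $t'-(r-1)c\le t$. Appending zero columns for $D$ makes it feasible for (2). These columns contribute $d\log K/M=\tilde O(c^4)$ to the rescaled objective. Therefore

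$$
F^\star\le f_{R,\xi}(Z_Q)+\tilde O(c^4)\qquad\text{for all }Q\in\mathcal P.\tag{7}
$$

*Lower bound.* Let $(W,H)$ be a global minimizer. Let $\bar H$ collect the class means for $k\in L$, and set $Z=P_{[K]}W\bar H$. Jensen's inequality and the nonnegativity of the loss give $F^\star\ge f_{R,\xi}(Z)$.

Take $\mathcal E=\varepsilon^7\sum_{k\in B}\xi_k\ell_k$ and $\mathcal S(\cdot)=\lambda t-\langle G,\cdot\rangle$. Then $f_{R,\xi}=\mathcal G+\mathcal S+\text{constant}$. Since $G$ is centered, $\|\bar H\|^2\le t$, and $\|W^\top G/\lambda\|^2\le\|W\|^2\le t$, we have

$$
\mathcal S(Z)=\lambda\big(t-\langle W^\top G/\lambda,\bar H\rangle\big)\ge\frac\lambda2\|\bar H-W^\top G/\lambda\|^2\ge0.\tag{8}
$$

On the other hand, $\mathcal S(Z_Q)=\lambda(r-1)(c-\varepsilon^3)=\tilde O(c^4)$ for every $Q$. By (7) and (8), Lemma 2 applies to $Z$. It yields a $Q$ with

$$
F^\star\ge f_{R,\xi}(Z_Q)+\mathcal S(Z)+\tilde\Omega(1)\|Z-Z_Q\|^2-\tilde O(c^4).\tag{9}
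$$

*Part (a).* Combining (6), (7), (9), and Lemma 3 gives

$$
F^\star=F_0+\frac{sc^3\eta^2}6\Big(\min_\pi V(\pi)+\tilde O(\varepsilon)\Big).
$$

This proves (a), with error $\tilde O(\varepsilon)v_1$, for

$$
v_1=\frac MN\cdot\frac{sc^3\eta^2}{6m\kappa}=\tilde\Omega(\varepsilon^{11}),\qquad v_0=\frac MNF_0-m\|\xi\|^2v_1 .
$$

Both numbers are explicit functions of $Z^\circ$. Rational approximations within $\varepsilon^{20}$ can be computed in polynomial time, and they satisfy the same estimates.

*Part (b).* Comparing (7) with (9) shows that

$$
\mathcal S(Z)=\tilde O(c^4),\qquad \|Z-Z_Q\|=\tilde O(c^2),\qquad \Psi_\eta(Q)\le\min_{\mathcal P}\Psi_\eta+\tilde O(c).
$$

By (8), $\bar H=W^\top G/\lambda+\tilde O(c^2)$. Since $GP_B=\lambda P_B$, it follows that

$$
\Gamma=P_BWW^\top P_B=P_BZP_B+\tilde O(c^2)=c(I-Q)+\tilde O(c^2).
$$

By Lemma 3, $Q=Q_\pi+\tilde O(\varepsilon)$ for an optimal $\pi$. Dividing by $\varepsilon^3$ and using Lemma 1(i) completes the proof. ∎

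**Proof of Theorem 2.** Given nonnegative integers $z_1,\dots,z_b$, set $\xi_k=bz_k-\sum_jz_j$. Then $\operatorname{disc}^\star=0$ if the numbers split into $r$ groups of size $m$ with equal sums, and $\operatorname{disc}^\star\ge1$ otherwise. By Theorem 1(a), knowing $\mathrm{OPT}$ within $\tau=\varepsilon^{12}/4$ decides which case holds.

(a) For $r=2$, this decision problem is NP-hard. Indeed, PARTITION [15] reduces to it by appending as many zeros as there are numbers. Choose $K=(2b)^{\lceil1/\delta\rceil}$, $a=p(K)-b+2$, and $d=K-p(K)-2$. For large $b$, we have $a\ge2$, $d\ge0$, and $t\ge1$. Also, $\log\Lambda$ is polynomial in the input length, so $\log(1/\varepsilon)$ may be taken polynomial. The reduction therefore runs in polynomial time.

(b) For $m=3$, the decision problem is 3-PARTITION, which is NP-hard even when the $z_k$ are bounded by a polynomial in $r$ [15]. Choose

$$
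K=r\Big\lceil\frac{10}{\min(\theta,1-\theta)}\Big\rceil,\qquad a=p-2r,\qquad d=K-p-r .
$$

Then $a\ge8r$ and $d\ge9r$, so $g=b=3r$ and $t/g=O(\rho)=O(\log K)$. Hence $\Lambda$ is polynomial in $K$, and $1/\varepsilon$, $N$, and $1/\tau$ may all be taken polynomial as well. ∎

**Proof of Theorem 3.** Take $A=D=\emptyset$, $K=b$, $p=b-r$, and $\Lambda=b(1+\|\xi\|_\infty)$. Let $n_k=M\omega_k$, where $M=\varepsilon^{-13}$ and $\omega_k=1+\varepsilon^7\xi_k$. In place of Lemma 1, use $R=1$, $Z_0=0$, and $c=\varepsilon^3$. Then (i) and (ii) hold, $s=1/b$, and

$$
-\nabla f_1(Z^\circ)=\lambda P_B,\qquad \lambda=\frac b{b-1+e^c}=1+\tilde O(c).
$$

Choose a rational $\nu$ so that $\lambda':=\nu N/\sqrt M$ lies in $[\lambda,\lambda+c^4]$. By the argument for (2), $N/M$ times the value of (5) is the minimum of

$$
J(Z)=f_{1,\xi}(Z)+\lambda'\big\|Z\operatorname{diag}(\omega)^{1/2}\big\|_*
$$

over centered $Z$ of rank at most $p$. The nuclear norm dominates the trace, so

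$$
J(Z)\ge f_{1,\xi}(Z)+\lambda\sum_k\sqrt{\omega_k}\,Z_{kk}=\mathcal B(Z)+\mathcal E(Z)+\text{constant}.
$$

Here $\mathcal E(Z)=\varepsilon^7\sum_k\xi_k\ell_k(Z)+\lambda\sum_k(\sqrt{\omega_k}-1)Z_{kk}$ is $\tilde O(c^2)$-Lipschitz.

At $Z_Q=c\bar Q$ this inequality is tight up to $\tilde O(c^4)$, because $\bar Q=\bar Q^2$ gives

$$
\big\|\bar Q\operatorname{diag}(\omega)^{1/2}\big\|_*\le\frac12\Big(\|\bar Q\|^2+\big\|\bar Q\operatorname{diag}(\omega)^{1/2}\big\|^2\Big)=\sum_k\frac{1+\omega_k}2\,\bar Q_{kk},
$$

and $(1+\omega_k)/2=\sqrt{\omega_k}+\tilde O(\varepsilon^{14})$. Lemma 2, applied to a minimizer of $J$, now yields $\min J=\min_QJ(Z_Q)+\tilde O(c^4)$.

The penalty at $Z_Q$ equals $\lambda c(b-r)-\frac12c\varepsilon^7\langle\xi,\chi\rangle+\tilde O(c^4)$. Adding (6), we get

$$
J(Z_Q)=F_0+\lambda c(b-r)+\frac{sc^3}6\Psi_{\eta/2}(Q)+\tilde O(c^4).
$$

By Lemma 3, the estimate of Theorem 1(a) holds for (5), again with computable $v_0$ and $v_1\ge\varepsilon^{12}$. The reductions from PARTITION ($r=2$) and 3-PARTITION ($m=3$) give the two claims. ∎

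### C. Proofs of the Lemmas

**Proof of Lemma 1.**

*Step 1: block form.* For each $R\ge1$, strict convexity on centered matrices gives a unique minimizer $Z(R)$. It is invariant under relabeling the classes within $A$, $B$, and $D$. An invariant matrix has the form

$$
\alpha P_A+\beta P_B+Y,
$$

where $Y$ takes a constant value $Y_{ST}$ on each block $S\times T$, for $S\in\{A,B,D\}$ and $T\in\{A,B\}$. The three summands have mutually orthogonal row spaces and column spaces. The nuclear norm is therefore $(a-1)|\alpha|+(b-1)|\beta|+\|Y\|_*$.

Since $g|Y_{ST}|\le\|Y\|_*$, feasible invariant matrices have entries of size at most $3t'/g$. Their softmax probabilities are thus $\tilde\Omega(1)$, and $f_R$ is $\tilde\Omega(1)$-strongly convex on this set. It follows that the ellipsoid method computes $Z(R)$ to any polynomial number of bits. Adding the optimality conditions for $R$ and $R'$ also gives

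$$
\tilde\Omega(1)\|Z(R)-Z(R')\|^2\le\big\langle(\nabla f_{R'}-\nabla f_R)(Z(R')),\,Z(R)-Z(R')\big\rangle .
$$

So $Z(R)$, and in particular its coefficient $\beta(R)$, is $\tilde O(1)$-Lipschitz in $R$.

Let $G=-\nabla f_R(Z(R))$, a nonzero centered matrix, and let $\lambda=\|G\|_{\rm op}$. Optimality gives $\langle G,Z(R)\rangle=\lambda t'$. This forces $\|Z(R)\|_*=t'$ and

$$
Gv=\lambda u\quad\text{for each singular pair }(u,v)\text{ of }Z(R)\text{ with positive singular value}.\tag{10}
$$

Let $s_{jk}$ denote the softmax probabilities of $Z(R)$. The matrix $G$ is invariant too, with coefficients

$$
\gamma_A=R(1-s_{kk}+s_{jk})\quad(j\ne k\text{ in }A),\qquad \gamma_B=1-s_{kk}+s_{jk}\quad(j\ne k\text{ in }B)
$$

on $P_A$ and $P_B$. Both lie in $(0,\lambda]$. By (10), we have $\alpha,\beta\ge0$. Moreover, $\alpha>0$ implies $\gamma_A=\lambda$, and $\beta>0$ implies $\gamma_B=\lambda$.

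*Step 2: choosing $R$.* We have $\lambda\ge\gamma_A=\tilde\Omega(R)$ and $\gamma_B<2$. Hence $\beta(R_{\max})=0$ for a suitable integer $R_{\max}=\tilde O(1)$.

We claim that $\beta(1)\ge1/K$. Put $l=a+b$. At $R=1$, symmetry gives $Z(1)=\beta P_L+Y'$, with $Y'$ centered and constant on $L\times L$ and on $D\times L$. If $Y'=0$, then $\beta=t'/(l-1)\ge1/K$.

Otherwise $d>0$, and $Y'$ has rank one with right singular vector $\mathbf 1_L/\sqrt l$. Let $x$ and $y$ be the off-diagonal softmax probabilities in the rows $L$ and $D$, respectively. The vector $G\mathbf 1_L$ equals $dy$ on $L$ and $-ly$ on $D$. By (10), $\lambda=y\sqrt{dK}$, and $Y'$ is larger in the rows $L$ than in the rows $D$. The latter fact gives $\log(x/y)\ge-\beta/l$. The former gives

$$
lx+dy=\gamma_B\le y\sqrt{dK}\le y(d+l/2),
$$

so $x\le y/2$. Hence $\beta\ge l\log2$, which proves the claim.

Now bisect $[1,R_{\max}]$ for the target value $\beta=\varepsilon^3+\varepsilon^{12}/2$. Evaluate $\beta$ within $\varepsilon^{12}/8$, and stop when the estimate is within $\varepsilon^{12}/4$ of the target. Until then, each comparison with the target is correct. By the Lipschitz bound, the search stops after $j$ halvings with $2^j=\tilde O(\varepsilon^{-12})\le\varepsilon^{-13}$.

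Fix the resulting $R\in\varepsilon^{13}\mathbb Z$, and put $c=\beta(R)$ and $Z_0=\alpha P_A+Y$. Then (i) holds. So does (iii), since $\lambda=\gamma_B=1-s_{kk}(1-e^{-c})\in[1-c,1]$ for $k\in B$. For (ii), it remains to show that $\alpha$ and $\sigma:=\|Y\|_{\rm op}$ are $\tilde\Omega(1)$, and that $Y$ has rank at most one.

*Step 3: bounds on $\alpha$ and $\sigma$.* Since $\beta(1)-c\ge1/(2K)$, the Lipschitz bound gives $R-1=\tilde\Omega(1)$. From $1\ge\gamma_A\ge R(1-\alpha)$ we get $\alpha\ge1-1/R=\tilde\Omega(1)$.

Hence $\gamma_A=\gamma_B=\lambda$, and we can write $G/\lambda=I-q$. Here $I$ is the inclusion $\mathbb R^L\to\mathbb R^K$, and $q$ is constant on blocks. For $j\ne k$, the entry $q_{jk}$ equals $Rs_{jk}/\lambda$ if $k\in A$, and $s_{jk}/\lambda$ if $k\in B$. So the two columns $q_A,q_B$ of $q$ are probability vectors with entries $\tilde\Omega(1)$, and

$$
\log\frac{q_{BA}}{q_{AA}}=\frac\alpha a+Y_{BA}-Y_{AA}\ge\frac\alpha a-2\sigma,\qquad
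\log\frac{q_{AB}}{q_{BB}}=\frac cb+Y_{AB}-Y_{BB}\ge-2\sigma .
$$

For $z=\mathbf 1_A/a-\mathbf 1_B/b$, the bound $\|I-q\|_{\rm op}=1$ gives $z^\top qz\ge0$. Using $e^x-1\ge x$, we obtain

$$
0\ge(q_{BA}-q_{AA})+(q_{AB}-q_{BB})\ge q_{AA}\Big(\frac\alpha a-2\sigma\Big)-2\sigma q_{BB}.
$$

Therefore $\sigma=\tilde\Omega(1)$.

*Step 4: the rank of $Y$.* The columns of $Y$ are centered and constant on blocks, which settles the case $d=0$. Suppose that $d>0$ and that $Y=\sum_{i=1}^2\sigma_iu_iv_i^\top$ has rank two. By (10), $I-q$ is an isometry on the span of $\mathbf 1_A$ and $\mathbf 1_B$. Expanding $\|\mathbf 1_B-bq_B\|^2=b$ and $\langle\mathbf 1_A-aq_A,\mathbf 1_B-bq_B\rangle=0$ gives

$$
\|q_B\|^2=2q_{BB},\qquad \langle q_A,q_B\rangle=q_{AB}+q_{BA}.
$$

The largest entry of $q_B$ is thus at least $2q_{BB}$, and it exceeds $q_{AB}$. It must be $q_{DB}$, so $q_{DB}\ge2q_{BB}$.

Take $x=\mathbf 1_B/b-\mathbf 1_D/d$ and $y=(I-q)^\top x$. By (10), $x^\top Yy=\sum_i\sigma_i\langle u_i,x\rangle^2\ge0$. But the entries of $y$ are $y_A=q_{DA}-q_{BA}$ and $y_B=1/b+q_{DB}-q_{BB}>0$, so

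$$
x^\top Yy=a\,y_A\log\frac{q_{BA}}{q_{DA}}+b\,y_B\Big(\frac cb+\log\frac{q_{BB}}{q_{DB}}\Big).
$$

The first term is nonpositive. The second is negative because $c/b<\log2$. This contradiction completes the proof. ∎

**Proof of Lemma 2.** Let $\Delta=Z-Z^\circ$. The Hessian bound and convexity give $\mathcal B(Z)\ge\tilde\Omega(1)\min(\|\Delta\|^2,\|\Delta\|)$. Since $\mathcal G(Z_{Q'})=\mathcal G(Z^\circ)+\tilde O(c^2)$, the hypothesis implies $\|\Delta\|=\tilde O(c)$.

Let $\mathcal H(\Delta)=\frac12\nabla^2f_R(Z_0)[\Delta,\Delta]$. On any ball of radius $\tilde O(c)$, the bound on third derivatives shows that

$$
\Delta\mapsto\mathcal G(Z^\circ+\Delta)-\mathcal H(\Delta)\quad\text{is }\tilde O(c^2)\text{-Lipschitz}.\tag{11}
$$

Split $\Delta=\Delta_B+E$ with $\Delta_B=P_B\Delta P_B$. Both parts are centered, and they are orthogonal. At $Z_0$, the Hessian of the loss of each column in $B$ acts as multiplication by $s$ on the range of $P_B$. The cross term therefore vanishes, and

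$$
\mathcal H(\Delta)=\frac s2\|\Delta_B\|^2+\mathcal H(E)\ge\frac s2\|\Delta_B\|^2+\tilde\Omega(1)\|E\|^2.\tag{12}
$$

Let $Z_0=U_0\Sigma_0V_0^\top$ be the compact singular value decomposition. The columns of $U_0$ and $V_0$ are orthogonal to the range of $P_B$. The $a\times a$ block $U_0^\top ZV_0=\Sigma_0+U_0^\top EV_0$ has an inverse of norm $\tilde O(1)$. Since $\operatorname{rank}Z\le a+b-r$, the Schur complement

$$
X=cP_B+\Delta_B-P_BEV_0\,(\Sigma_0+U_0^\top EV_0)^{-1}\,U_0^\top EP_B
$$

has rank at most $b-r$. The last term is absent if $a=0$.

The range of $P_B$ has dimension $b-1$, so it contains a subspace of dimension $r-1$ orthogonal to the range of $X$. Let $\Pi$ be the projection onto this subspace, and set $Q=\Pi+\mathbf 1_B\mathbf 1_B^\top/b\in\mathcal P$. Then $Z-Z_Q=\Delta+c\Pi$.

From $\langle X,\Pi\rangle=0$ we get $\langle\Delta_B,\Pi\rangle=-c(r-1)+\tilde O(\|E\|^2)$, and hence

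$$
\|\Delta_B\|^2=\|c\Pi\|^2+\|\Delta_B+c\Pi\|^2+\tilde O(c\|E\|^2).
$$

Insert this into (12), whose last term absorbs the error. This gives

$$
\mathcal H(\Delta)\ge\mathcal H(-c\Pi)+\tilde\Omega(1)\|Z-Z_Q\|^2 .
$$

By (11),

$$
\mathcal G(Z)-\mathcal G(Z_Q)\ge\tilde\Omega(1)\|Z-Z_Q\|^2-\tilde O(c^2)\|Z-Z_Q\|.
$$

Young's inequality bounds the subtracted term by half of the first term plus $\tilde O(c^4)$. ∎

**Proof of Lemma 3.**

*Step 1: stability.* We show that every $Q\in\mathcal P$ satisfies

$$
\min_\pi\|Q-Q_\pi\|=\tilde O(\varphi),\qquad \varphi:=\sqrt{\Phi(Q)}.\tag{13}
$$

This is trivial if $\varphi>b^{-3}$, so assume $\varphi\le b^{-3}$. By (3), $|\chi_k|\le\varphi$ and $|Q_{jk}|\,\|Q_j-Q_k\|\le\varphi$ for all $j,k$. In particular, $Q_{kk}\ge3/(4m)$.

Write $j\sim k$ if $Q_{jk}\ge1/(2m)$.

- If $j\sim k$, then $\|Q_j-Q_k\|\le2m\varphi$. The $j$-th coordinate of this difference gives $|Q_{jk}-1/m|\le3m\varphi$.
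- If $j\not\sim k$, then $\|Q_j-Q_k\|^2=Q_{jj}+Q_{kk}-2Q_{jk}\ge1/(2m)$. Hence $|Q_{jk}|\le3m\varphi$.

Since $4m\varphi<(2m)^{-1/2}$, the relation $\sim$ is transitive, and so it is an equivalence relation. Each row of $Q$ sums to one. Every equivalence class $S$ therefore satisfies $\big||S|/m-1\big|\le3mb\varphi<1/m$, which forces $|S|=m$. The classes form an equipartition $\pi$ with $\|Q-Q_\pi\|\le3mb\varphi$. This proves (13).

*Step 2: expansion at $Q_\pi$.* Let $\zeta=\|Q-Q_\pi\|$, and let $\pi(k)$ be the group containing $k$. The equation $Q^2=Q$ gives

$$
Q=Q_\pi+T+T^\top+\tilde O(\zeta^2),\qquad T=(I-Q_\pi)(Q-Q_\pi)Q_\pi .
$$

We have $T=TQ_\pi$, $Q_\pi T=0$, and $T\mathbf 1=0$. Equivalently, $T_{kj}=x_{k,\pi(j)}$ for a $b\times r$ array $x$ satisfying

$$
\sum_{k\in S}x_{k,S'}=0\quad(S,S'\in\pi),\qquad \sum_{S\in\pi}x_{k,S}=0\quad(k\in B).\tag{14}
$$

Let $u_k=x_{k,\pi(k)}$, and let $x'$ collect the remaining entries of $x$. Then $\chi=2u+\tilde O(\zeta^2)$. We evaluate the double sum in (3) up to $\tilde O(\zeta^3)$. Cross terms cancel by (14). Writing $x_k$ for the $k$-th row of $x$, the pairs within a group contribute

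$$
\frac12\sum_{\pi(j)=\pi(k)}\frac1{m^2}\cdot m\|x_j-x_k\|^2=\|u\|^2+\|x'\|^2 .
$$

The pairs in different groups contribute

$$
\frac12\sum_{\pi(j)\ne\pi(k)}\big(x_{j,\pi(k)}+x_{k,\pi(j)}\big)^2\cdot\frac2m=2\|x'\|^2 .
$$

Altogether,

$$
\Psi_\eta(Q)=9\|u\|^2+3\|x'\|^2+2\eta\langle\xi,u\rangle+\tilde O(\zeta^3+\eta\zeta^2).\tag{15}
$$

By (14), $Q_\pi u=0$. By (14) and the Cauchy–Schwarz inequality, $\|x'\|^2\ge\|u\|^2/(r-1)$. The main part of (15) is therefore at least

$$
\kappa\|u\|^2+2\eta\langle(I-Q_\pi)\xi,u\rangle\ge-\frac{\eta^2}\kappa\|(I-Q_\pi)\xi\|^2=\eta^2V(\pi).
$$

Equality holds for $u=-\eta(I-Q_\pi)\xi/\kappa$ and $x_{k,S}=-u_k/(r-1)$ for $S\ne\pi(k)$. This array satisfies (14). For the corresponding $T$, the matrix $e^{T-T^\top}Q_\pi e^{T^\top-T}$ lies in $\mathcal P$ and equals $Q_\pi+T+T^\top+\tilde O(\eta^2)$. Hence

$$
\min_{\mathcal P}\Psi_\eta\le\eta^2\min_\pi V(\pi)+\tilde O(\eta^3).\tag{16}
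$$

*Step 3: conclusion.* Suppose $\Psi_\eta(Q)\le\min_{\mathcal P}\Psi_\eta+\tilde O(\eta^3)$, and choose $\pi$ to minimize $\zeta=\|Q-Q_\pi\|$. Since $\min_{\mathcal P}\Psi_\eta\le\Psi_\eta(Q_\pi)=0$, the bound (13) gives

$$
\tilde\Omega(\zeta^2)-\tilde O(\eta\zeta)\le\tilde O(\eta^3).
$$

So $\zeta=\tilde O(\eta)$, and (15) yields $\Psi_\eta(Q)\ge\eta^2V(\pi)-\tilde O(\eta^3)$. Together with (16), this proves the formula for the minimum. It also shows that $V(\pi)\le\min V+\tilde O(\eta)$. Distinct values of $V$ differ by at least $1/(m\kappa)$, because $\operatorname{disc}$ takes integer values. Therefore $\operatorname{disc}(\pi)=\operatorname{disc}^\star$. ∎
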